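# Selecting the Simplest Partition of Many Means below the Noise Level

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We study the one-factor ANOVA model with $g$ groups, whose submodels are the partitions of the groups into classes with equal means. The complexity of a partition may be graded by any function of its class sizes. We construct a rule which, with prescribed probability and for all such gradings at once, does not overfit and selects a complexity sufficient to describe most of the means within $C\tau/\sqrt{\log g}$. Here $\tau$ is the standard error of a group mean. Nothing is assumed about the range or the separation of the means. When the complexity is the number $K$ of classes, we determine the optimal resolution for every $K\le g/2$. The main step shows that the sorted histogram of the means can be estimated at bin width $C\tau/\sqrt{\log g}$, even where the histogram itself cannot.

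**Keywords:** Analysis of Variance; Model Selection; Lower Confidence Bounds; Minimax Rates

## 1. Introduction

Liebscher [1] proposed to select the simplest submodel of a linear model that passes a goodness-of-fit test, with simplicity graded by the analyst. His theory keeps the number of parameters fixed. One of his examples is the grouping of means in one-factor ANOVA, a classical problem (see [2,3]). In this paper the number $g$ of groups is arbitrary, and we ask how well any rule that controls overfitting can perform.

Such a rule provides a lower confidence bound for the complexity, in the spirit of Donoho [4]. It must overlook sufficiently small differences between means, and its quality is the resolution at which it stops doing so. The standard error $\tau$ of a group mean looks like a natural limit. It is a limit for the rule of [1], and for some gradings it is a limit for every rule. We show that it can be beaten for every grading that ignores the labels of the groups.

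The closest earlier results concern mixtures. Wu and Yang [6] obtained optimal rates for estimating normal mixtures with few components. Gassiat and Naulet [7] studied the order of mixtures with separated components and weights bounded from below. Deconvolution reaches the resolution $\tau/\sqrt{\log g}$ under a moment condition [8], and does better for bounded means [9]. These methods need many means in a common window of length comparable to $\tau$. They do not cover, for instance, $g/2$ classes of size two spread over a long interval.

Carpentier and Verzelen [5] solved the corresponding problem for the number of nonzero means. That complexity is a sum of functions of single means, so the one-dimensional approximation technique of [10] is available. The complexity of a partition depends on the means jointly.

The paper contains the following results.

1) The sorted histogram of the means is estimable at bin width $C\tau/\sqrt{\log g}$, uniformly over all of $\mathbb R^g$ (Theorem 2.1). This is the main new step. Sorted distributions have been estimated from samples in [11,12], but there the observations carry exact labels.

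2) One admissibility test gives the resolution $C\tau/\sqrt{\log g}$ for all label-invariant gradings simultaneously (Theorem 3.1). Compared with resolution $\tau$, this is worth a factor of order $\log g$ in the number of replicates.

3) For the number of classes, the optimal resolution at $K$ classes is of order $\tau\rho(g,K)$, where
$$\rho(g,K)=\frac{g^{-1/(4K)}}{\sqrt{\min(K,\log g)}},\qquad 1\le K\le g/2 .$$
The constants depend on neither $g$ nor $K$ (Theorems 3.1 and 3.2). For small $K$ this agrees with the scaling in [7], and our lower bound uses moment matching as in [6].

Several further ideas are borrowed. Our notion of fit is that of cluster testing [14], and a two-sided guarantee of the same form appears for support sizes in [13]. Removing normal bias by imaginary noise is known from [15]. Complex weights with vanishing power sums occur in approximation theory [16]. Offsetting the growth of one polynomial by the decay of another is used in [17]; here it is iterated over spatial scales.

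Section 2 describes the models and states the histogram theorem. Section 3 gives the rule and its optimality. A comparison with the rule of [1] follows in Section 4, and Section 5 contains the proofs.

## 2. Models

The master model is
$$Y_{ij}=\mu_i+\varepsilon_{ij},\qquad i=1,\dots,g,\quad j=1,\dots,n_i,$$
with $g\ge2$, $n_i\ge2$ and arbitrary $\mu\in\mathbb R^g$.

**Assumption $\mathcal A$.** The errors are independent, centred and identically distributed within each group. For a known $\tau>0$,
$$\mathbb E e^{t\varepsilon_{ij}}\le e^{n_i\tau^2t^2/2}\qquad(t\in\mathbb R).$$
In each group, the errors are normal or $n_i\ge\log g$. □

The error laws and their variances may be unknown and may differ between groups.

A submodel is a partition $\nu$ of $\{1,\dots,g\}$ into $l(\nu)$ classes. Its parameter space $\Theta_\nu$ consists of the vectors that are constant on each class. The *type* of $\nu$ is the nonincreasing sequence of its class sizes, continued by zeros. A grading is a real function $d(\nu)$. It is *invariant* if it depends only on the type.

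**Example 1.** The number of classes, the entropy of the class sizes and the number of pairs of groups in different classes are invariant gradings. So are irregular preferences, such as the number of classes of odd size. No monotonicity is required. □

Fix a tolerance $\eta\in(0,1)$. We say that $\nu$ *fits $\mu$ at resolution $r$* if some $\theta\in\Theta_\nu$ satisfies
$$\#\{i:|\mu_i-\theta_i|>r\}\le\eta g .$$
The true complexity and the complexity at resolution $r$ are
$$d^*(\mu)=\min\{d(\nu):\mu\in\Theta_\nu\},\qquad d_r(\mu)=\min\{d(\nu):\nu\text{ fits }\mu\text{ at resolution }r\}.$$

Let $U$ be uniform on $[0,1]$ and independent of the data. The *grid partition* of width $r$ joins the groups with the same value of $\lfloor\mu_i/r-U\rfloor$. Its type $N=N(\mu,r,U)$ is the sorted histogram of the means.

**Theorem 2.1.** For every $\delta\in(0,1)$ there is a constant $C(\delta)$ with the following property. If $r\ge C(\delta)\tau/\sqrt{\log g}$, there is a type $\hat N$, computed from the data and $U$, such that under Assumption $\mathcal A$
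$$\sup_{\mu\in\mathbb R^g}\mathbb E\|\hat N-N\|_1\le\delta g .$$

Sorting is essential. If the means come in widely separated pairs and $r\ll\tau$, the data do not reveal which bins are occupied.

The basic statistics are complex group means. Define $\lambda_{n1},\dots,\lambda_{nn}\in\mathbb C$ by
$$\prod_{j=1}^n(1+\lambda_{nj}t)=\sum_{j=0}^n\frac{t^j}{j!},\qquad\text{and put}\qquad W_i=\sum_{j=1}^{n_i}\lambda_{n_ij}Y_{ij}.$$
For $n=2$ the weights are $(1\pm\mathrm i)/2$. We obtain $\hat N$ by evaluating suitable entire functions at $W=(W_1,\dots,W_g)$.

## 3. The New Selection Rule

Fix $\alpha\in(0,1/2)$. Let $\hat N$ be the estimator of Theorem 2.1 for
$$\delta=\alpha\eta/2,\qquad r=C(\delta)\tau/\sqrt{\log g}.$$
For $\theta\in\mathbb R^g$ put
$$T(\theta)=\tau\int_{\mathbb R}\Big|\sum_{i=1}^g\big(e^{\mathrm i\omega W_i}-e^{\mathrm i\omega\theta_i}\big)\Big|^2e^{-600\tau^2\omega^2}\,d\omega .$$
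A partition $\nu$ is called *admissible* if it meets two conditions:

(a1) After deletion of at most $\eta g/2$ groups, $\nu$ refines some partition of $\{1,\dots,g\}$ of type $\hat N$.

(a2) $T(\theta)<6g/\alpha$ for some $\theta\in\Theta_\nu$.

*Select an admissible partition $\hat\nu$ of least complexity.* Ties may be broken by the residual sum of squares. If no partition is admissible, select the master model.

**Theorem 3.1.** Let Assumption $\mathcal A$ hold. For every $\mu$ there is an event of probability at least $1-\alpha$ on which the following statements hold for all invariant gradings $d$.

1) Some partition of the same type as $\hat\nu$ fits $\mu$ at resolution $r$, and
$$d_r(\mu)\le d(\hat\nu)\le d^*(\mu).$$

2) For every $K\ge l(\hat\nu)$, some partition with at most $K$ classes fits $\mu$ at resolution $C_*\tau\rho(g,K)$. The constant $C_*$ depends only on $\alpha$ and $\eta$.

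The event does not depend on $d$, so the grading may be chosen after the data have been seen. The guarantee concerns the type and the complexity of the selected model. It does not assert that individual groups are assigned correctly.

For normal errors with a common unknown variance, $\tau$ can be estimated. Use the least power of two not below $2\hat\sigma/\sqrt{\min n_i}$, where $\hat\sigma^2$ is the pooled variance. When $\sigma/2\le\hat\sigma\le2\sigma$, this is one of three valid values, so it suffices to run the rule at level $\alpha/3$. The additional failure probability tends to zero as $g\to\infty$.

Call a possibly randomised rule $\tilde\nu$ *honest* for $d$ if $\mathbb P_\mu\{d(\tilde\nu)>d^*(\mu)\}\le\alpha$ for all $\mu$.

**Theorem 3.2.** Let the errors be normal with known variances $n_i\tau^2$, and let $\eta\le1/12$.

1) There is $c_*=c_*(\alpha)>0$ with the following property. For every $1\le K\le g/2$ and every rule that is honest for $d=l$, there is a $\mu$ with
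$$\mathbb P_\mu\{l(\tilde\nu)\le K\}\ge1-2\alpha,$$
although no partition with at most $K$ classes fits $\mu$ at resolution $c_*\tau\rho(g,K)$.

2) For all sufficiently large $g$ there is a grading $d$ such that every honest rule satisfies
$$\mathbb P_\mu\{d(\tilde\nu)<d_{\tau/100}(\mu)\}\ge1-2\alpha\quad\text{for some }\mu .$$

Thus the new rule has the optimal order of resolution for all $K\le g/2$ simultaneously. Taking $K=\lfloor g/2\rfloor$ shows that $\tau/\sqrt{\log g}$ is the best order in part 1) of Theorem 3.1. That part is deduced from Theorem 2.1, so the bin width there is also of optimal order for small $\delta$. By part 2), invariance cannot be dropped.

## 4. Comparison with the Residual Sum of Squares Rule

Take normal errors with variance $\sigma^2$, fixed equal group sizes $n_0\ge2$, and $\tau^2=\sigma^2/n_0$. Let the means be equally spaced on $[-\tau/2,\tau/2]$, let $d=l$, and let $g\to\infty$.

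The rule of [1] accepts $\nu$ if $(n-l(\nu))M/(M+R_n)$ is below a quantile of $\chi^2_{g-l(\nu)}$. Here $n=n_0g$, $R_n$ is the residual sum of squares of the master model, and $M$ is its increase in the submodel.

Split the groups by the sign of the sample mean $\bar Y_i$. Since
$$\mathbb E(|\bar Y_i|-0.8\tau)^2\le\big(1.25-1.6\sqrt{2/\pi}+0.64\big)\tau^2<0.62\tau^2,$$
we have $M\le0.7g\sigma^2$ with probability tending to one. Also $R_n=(n-g)\sigma^2(1+o_{\mathbb P}(1))$. The statistic is then at most $0.83g$, whereas a quantile of fixed level is $g(1+o(1))$. So that rule selects at most two classes.

In contrast, $K$ values cover at most $K(2rg/\tau+1)$ of these means at resolution $r$. If $K=l(\hat\nu)\le\log g$, Theorem 3.1 therefore bounds $\sqrt K g^{-1/(4K)}$ away from zero. With probability at least $1-\alpha$, the new rule selects at least a constant multiple of $\log g/\log\log g$ classes.

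The constants in our construction are large. The theorems determine what is statistically possible, and we make no claim about performance for moderate $g$.

## 5. Proofs

We use four classical facts (see [18] for the first three and [19, Theorem 6.2.4] for the last).

- *Jackson.* An $L$-Lipschitz function on $[-b,b]$ is within an absolute constant times $Lb/D$ of a polynomial of degree at most $D$.
- *Markov.* On an interval of length at least 2, a polynomial of degree at most $D$ satisfies $\sup|p'|\le D^2\sup|p|$.
- *Chebyshev.* If $\deg p\le D$ and $|p|\le M$ on $[0,2R]$, then $|p(s)|\le M(2s/R)^D$ for $s\ge2R$.
- *Phragmén–Lindelöf.* An entire function of exponential type at most $b$ that is bounded by $M$ on $\mathbb R$ is bounded by $Me^{b|\operatorname{Im}z|}$ on $\mathbb C$.

Put $w_i=W_i-\mu_i$.

**Lemma 5.1.** Under Assumption $\mathcal A$, $\mathbb Ew_i^k=0$ for $1\le k\le\log g$. For $t\ge0$ and $0\le u\le1$,
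$$\mathbb Ee^{t|w_i|}\le4e^{36t^2\tau^2},\qquad \mathbb E\exp\big(u\sqrt{\log g}\,\|w\|_\infty/\tau\big)\le g^{39u}.$$

**Proof.** Write $n=n_i$. The definition of the weights gives $\sum_j\log(1+\lambda_{nj}t)=t+O(t^{n+1})$. Hence $\sum_j\lambda_{nj}=1$ and $\sum_j\lambda_{nj}^k=0$ for $2\le k\le n$.

The $k$-th cumulant of $w_i$ is that of $\varepsilon_{i1}$ times $\sum_j\lambda_{nj}^k$. It vanishes for $k\le n$, and for all $k$ in the normal case. The same then holds for the moments.

For $|z|\le n/6$,
$$\Big|e^z-\sum_{j\le n}\frac{z^j}{j!}\Big|\le e^{|z|}\frac{|z|^{n+1}}{(n+1)!}\le e^{n/6}(e/6)^n<e^{-n/6}\le|e^z| .$$
So the truncated series has no zero in this disc, and $|\lambda_{nj}|\le6/n$. The real and imaginary parts of $w_i$ are therefore subgaussian with variance proxy $36\tau^2$. Since $|w_i|\le\sqrt2\max(|\operatorname{Re}w_i|,|\operatorname{Im}w_i|)$, the first bound follows.

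Summation over $i$ gives the second bound for $u=1$, because $4g^{37}\le g^{39}$. Jensen's inequality gives it for $u<1$. □

Next we introduce the kernel
$$k(x)=\frac{\cosh1-\cos x}{(\cosh1-1)(1+x^2)} .$$
It is the characteristic function of the density proportional to $\sinh(1-|\omega|)$ on $[-1,1]$. From $0\le1-\cos x\le\min(2,x^2/2)$ we get
$$\frac1{1+x^2}\le k(x)\le\frac5{1+x^2},\qquad 1-k(x)\ge\frac{\min(1,x^2)}{26}.\tag{1}$$

**Lemma 5.2.** There is an absolute constant $C_1$ such that, for $R\ge2$ and $0<\beta\le1/2$, some polynomial $p$ of degree at most $C_1\sqrt R\log(1/\beta)$ satisfies
$$0\le p\le1\text{ on }[0,2R],\qquad p\ge1-\beta\text{ on }[0,1],\qquad p\le\beta\text{ on }[2,2R].$$

**Proof.** Consider the even piecewise linear function that equals $7/8$ for $|t|\le1$ and $1/8$ for $|t|\ge\sqrt2$. By Jackson's theorem and symmetrisation, it is within $1/8$ of $q(t^2)$ on $|t|\le\sqrt{2R}$, where $q$ has degree $O(\sqrt R)$.

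Let $p(s)$ be the probability that a binomial variable with parameters $n=\lceil8\log(1/\beta)\rceil$ and $q(s)$ is at least $n/2$. This is a polynomial in $s$, and Hoeffding's inequality gives the claims. □

We now fix the parameters for Theorem 2.1. Until the end of its proof, $C$ denotes constants depending only on $\delta$. Put $\gamma=\delta/20$ and
$$\psi(x)=\int_0^1k(A(x-t))\,dt\Big/\int_{\mathbb R}k(At)\,dt .$$
Choose $A$ so large that $\|\psi-1_{[0,1)}\|_{L^1}\le\gamma^2/10$. We have $\psi>0$ and $\sum_{c\in\mathbb Z}\psi(x-c)=1$. Both $\psi$ and $\psi'$ are entire and bounded by $Ce^{A|\operatorname{Im}z|}$.

By (1), $\psi$ is comparable to $(1+x^2)^{-1}$ on $\mathbb R$, and $|\psi'|\le C(1+x^2)^{-1}$. Hence there is $\kappa=\kappa(A)\ge1$ with
$$|\psi'(x)|\le\kappa\psi(x),\qquad\psi(x)\le\kappa\psi(x/B)\qquad(x\in\mathbb R,\ B\ge1).\tag{2}$$
Choose an integer $B\ge32$ so large that, with $R=\kappa B^{3/2}$,
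$$2\sum_{j\ge1}B^{-j/2}\le\gamma,\qquad5C_1\sqrt R\log(4R)\le B^{4/5}.\tag{3}$$

Finally, let $h$ be the tent function with $h(1)=1$ and support $[(1+\gamma)^{-1},1+\gamma]$, and put $H(s)=sh(s)$.

The next lemma is the core of the argument. It approximates $H(s_0)$ on an arbitrarily large range while the degree in $s_0$ stays bounded.

**Lemma 5.3.** There is $D_0=D_0(\delta)$ with the following property. Let $J\ge1$, $D_j=D_0B^{4j/5}$ and
$$\mathcal S=\{s\in[0,\infty)^{J+1}:s_j\le Rs_{j+1}\ (0\le j<J),\ s_J\le1\}.$$
There is a polynomial $P(s_0,\dots,s_J)$, divisible by $s_0^2$ and of degree at most $D_j$ in $s_j$, such that on $\mathcal S$:

1) $|P(s)-\chi(s)H(s_0)|\le\gamma^2\min(1,s_0^2)$, where $0\le\chi\le1$, and $\chi(s)\ge1-\gamma$ if $s_1,\dots,s_J\le1$;

2) $|\partial P/\partial s_j|\le3D_j^2$ for all $j$.

**Proof.** Apply Weierstrass' theorem to $H(s)/s^2$. This gives a polynomial $p_0$, divisible by $s^2$, with $|p_0-H|\le\gamma^2\min(1,s^2)$ on $[0,2R]$. In particular $|p_0|\le3\min(1,s^2)$ there. Put $D_0=\max(\deg p_0,\log(3/\gamma^2))$.

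For $j\ge1$, take $p_j$ from Lemma 5.2 with $\beta_j=(4R)^{-5D_{j-1}}$. By (3), $\deg p_j\le D_j$. Also $\sum_j\beta_j\le\gamma$. Define
$$P(s)=\prod_{j=0}^Jp_j(s_j).$$

If $s_1,\dots,s_J\le2$, then $s_0\le2R$, and 1) holds with $\chi=\prod_{j\ge1}p_j(s_j)$.

Otherwise let $j\ge1$ be the largest index with $s_j>2$. Then $j<J$ and $s_j\le2R$, so $|p_j(s_j)|\le\beta_j$. The later factors lie in $[0,1]$.

For $i<j$ we have $s_i\le2R^{j-i+1}$. By Chebyshev's bound, $|p_i(s_i)|\le(4R)^{(j-i)D_i}$, with the additional factor $3\min(1,s_0^2)$ when $i=0$. Since $B^{4/5}\ge2$, we have $\sum_{i<j}(j-i)D_i\le4D_{j-1}$. Therefore
$$|P(s)|\le3\min(1,s_0^2)(4R)^{-D_{j-1}}\le\gamma^2\min(1,s_0^2),$$
and 1) holds with $\chi=0$.

By Markov's inequality, for $i\ge1$ the polynomial $p_i'/D_i^2$ is bounded in modulus by 1 on $[0,2R]$ and by $\beta_i$ on $[2,2R]$. Similarly, $|p_0'|/D_0^2\le3$ on $[0,2R]$. Repeating the two cases with one factor replaced by its derivative proves 2). □

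Let $\mathcal M$ consist of the powers $1,1+\gamma,(1+\gamma)^2,\dots$, up to the first one that is at least $g$. The functions $h(t/m)$, $m\in\mathcal M$, sum to one on $[1,g]$ and to at most one elsewhere. For a summable nonnegative sequence $a$, put
$$V_m(a)=\sum_ca_c\,h(a_c/m).$$
For $x\in\mathbb R^g$, let $M(x)$ be the sequence of smoothed counts $M_c=\sum_i\psi(x_i-c)$, $c\in\mathbb Z$. They sum to $g$.

**Lemma 5.4.** Put $\Omega=2AD_0$. There are entire functions $\Phi_m$ on $\mathbb C^g$, $m\in\mathcal M$, such that
$$\sum_{m\in\mathcal M}|\Phi_m(x)-V_m(M(x))|\le6\gamma g\qquad(x\in\mathbb R^g),\tag{4}$$
$$|\Phi_m(z)|\le2g\,e^{\Omega\|\operatorname{Im}z\|_\infty},\qquad|\partial_i\Phi_m(z)|\le Cg^{1/15}e^{\Omega\|\operatorname{Im}z\|_\infty}.\tag{5}$$

**Proof.** Let $J$ be the least integer with $B^{3J/2}\ge g$. Define
$$S_j(c)=\sum_{i=1}^g\psi\Big(\frac{z_i-c}{B^j}\Big),\qquad s_j(c)=\frac{S_j(c)}{mB^{3j/2}},\qquad\Phi_m(z)=m\sum_{c\in\mathbb Z}P(s(c)).$$
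On compact sets of $z$, all $s_j(c)$ are bounded and $s_0(c)=O(c^{-2})$. So the series converges locally uniformly.

Let $z=x$ be real. Then $s(c)\in\mathcal S$, by (2) and $\psi\le1$. Splitting $\mathbb Z$ into residue classes modulo $B^j$ gives
$$\sum_c\psi\big((x_i-c)/B^j\big)=B^j.\tag{6}$$

Call $c$ irregular if $M_c<2B^{-3j/2}S_j(c)$ for some $1\le j\le J$. By (6) and (3),
$$\sum_{c\text{ irregular}}M_c\le2g\sum_{j\ge1}B^{-j/2}\le\gamma g .$$
If $c$ is regular and $h(M_c/m)>0$, then $m>M_c/2$, and so $s_j(c)\le1$ for all $j\ge1$.

By Lemma 5.3, the left side of (4) is at most
$$\sum_{c,m}\big(1-\chi(s(c))\big)M_c\,h(M_c/m)+\gamma^2\sum_{c,m}\min(m,M_c^2/m).$$
Regular and irregular cells each contribute at most $\gamma g$ to the first sum. Summing two geometric series gives $\sum_m\min(m,M_c^2/m)\le4M_c/\gamma$. This proves (4).

Lemma 5.3 also gives $|P(s)|\le2s_0$, whence $|\Phi_m(x)|\le2g$. By the chain rule, (2) and (6),
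$$|\partial_i\Phi_m(x)|\le3\kappa\sum_{j=0}^JD_j^2B^{-3j/2}=3\kappa D_0^2\sum_{j=0}^JB^{j/10}\le Cg^{1/15}.$$
Both bounds also hold for every finite partial sum over $c$.

Restrict such a partial sum, or one of its partial derivatives, to the line $\zeta\mapsto x+\zeta y$ with $x,y\in\mathbb R^g$. The result has exponential type at most
$$\|y\|_\infty\sum_{j\ge0}AD_jB^{-j}=\|y\|_\infty AD_0\sum_{j\ge0}B^{-j/5}\le\Omega\|y\|_\infty .$$
Apply the Phragmén–Lindelöf bound at $\zeta=\mathrm i$ and pass to the limit. This gives (5). □

The last lemma is a variant of Cartan's lemma.

**Lemma 5.5.** Let $E\subset\mathbb R$ have $K$ points, and let $x_0,\dots,x_K$ have mutual distances at least $\Delta$. For some $i$, the $j$-th nearest point of $E$ to $x_i$ is at distance at least $j\Delta/4$ for every $j\le K$.

**Proof.** Otherwise every $x_i$ lies in an open interval $I_i$ with $|I_i|\le(\Delta/2)\,\#(E\cap I_i)$. Take a minimal subfamily with the same union. No point lies in three of its intervals.

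Each component $O$ of the union therefore has length at most $\Delta\,\#(E\cap O)$. Being open, it contains at most $\#(E\cap O)$ of the $x_i$. Summation over the components gives $K+1\le K$, a contradiction. □

**Proof of Theorem 2.1.** Put $x_i=\mu_i/r-U$, $v=w/r$ and
$$\hat V_m=\Phi_m(W_1/r-U,\dots,W_g/r-U)=\Phi_m(x+v).$$
If $C(\delta)\ge780\,\Omega$, Lemma 5.1 gives
$$\mathbb Ee^{4\Omega\|v\|_\infty}\le g^{1/5}.\tag{7}$$

Condition on $U$, and expand $\Phi_m(x+v)$ into homogeneous polynomials in $v$. By independence and Lemma 5.1, the terms of degree $1\le k\le\log g$ have mean zero.

Apply Cauchy's estimate to $\zeta\mapsto\Phi_m(x+\zeta v)$ on the circle $|\zeta|=e$. By (5), the term of degree $k$ is at most $2ge^{-k}e^{e\Omega\|v\|_\infty}$ in modulus. Summing over $k>\log g$ and using (7),
$$|\mathbb E(\hat V_m\mid U)-\Phi_m(x)|\le4g^{1/5}.$$

By (5), replacing $v_i$ by zero changes $\hat V_m$ by at most
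$$Cg^{1/15}|v_i|e^{\Omega\|v\|_\infty}\le Cg^{1/15}e^{2\Omega\|v\|_\infty}.$$
The Efron–Stein inequality and (7) bound the conditional variance by $Cg^{1+2/15+1/5}=Cg^{4/3}$. Since $|\mathcal M|\le C\log g$, there is $g_0(\delta)$ such that
$$\mathbb E\sum_m|\hat V_m-\Phi_m(x)|\le Cg^{2/3}\log g\le\gamma g\qquad(g\ge g_0).\tag{8}$$

The map $t\mapsto(t\,h(t/m))_{m\in\mathcal M}$ is $10/\gamma$-Lipschitz into $\ell_1$. Each $x_i$ is uniform modulo one, and $V_m$ ignores the order of its arguments. Hence
$$\mathbb E\sum_m|V_m(M(x))-V_m(N)|\le\frac{10g}{\gamma}\|\psi-1_{[0,1)}\|_{L^1}\le\gamma g.\tag{9}$$

For $g\ge g_0$, let $\hat N$ be a type that minimises $\sum_m|\hat V_m-V_m(\hat N)|$. By (4), (8) and (9),
$$\mathbb E\sum_m|V_m(\hat N)-V_m(N)|\le16\gamma g.\tag{10}$$

For sorted sequences,
$$\|\hat N-N\|_1=\int_0^\infty\big|\#\{c:\hat N_c>t\}-\#\{c:N_c>t\}\big|\,dt=\sum_cf(\hat N_c)-\sum_cf(N_c),$$
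where $f(0)=0$ and $f'$ is the sign of the difference in the integrand. As $f$ is 1-Lipschitz, $|f(m)/m|\le1$, and $|f(t)/t-f(m)/m|\le2\gamma$ whenever $h(t/m)>0$. For every type $a$, it follows that
$$\Big|\sum_cf(a_c)-\sum_m\frac{f(m)}mV_m(a)\Big|\le2\gamma g .$$
Together with (10), this gives $\mathbb E\|\hat N-N\|_1\le20\gamma g=\delta g$.

For $g<g_0$, use the type of the grid partition of the sample means. The probability that $\bar Y_i$ and $\mu_i$ fall into different bins is at most $\tau/r$. So the expected error is at most $2g\tau/r$, which is at most $\delta g$ if $C(\delta)\ge2\sqrt{\log g_0}/\delta$. □

**Proof of Theorem 3.1.** By scaling, let $\tau=1$. Lemma 5.1 gives
$$|\mathbb Ee^{\mathrm i\omega w_i}-1|\le\sum_{k>\log g}\frac{\mathbb E|\omega w_i|^k}{k!}\le\frac1g\mathbb Ee^{e|\omega w_i|}\le\frac4ge^{36e^2\omega^2}.$$
Adding the variance and the squared bias,
$$\mathbb E\Big|\sum_i(e^{\mathrm i\omega W_i}-e^{\mathrm i\omega\mu_i})\Big|^2\le4ge^{144\omega^2}+16e^{72e^2\omega^2}\le12ge^{533\omega^2}.$$
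Thus $\mathbb ET(\mu)\le3g$. By Markov's inequality for probabilities, the event
$$\|\hat N-N\|_1\le\eta g,\qquad T(\mu)<6g/\alpha$$
has probability at least $1-\alpha$. We work on this event.

1) A partition of type $N$ can be changed into one of type $\hat N$, and conversely, by moving $\|\hat N-N\|_1/2\le\eta g/2$ groups. Every $\nu$ with $\mu\in\Theta_\nu$ refines the grid partition, so it satisfies (a1). It satisfies (a2) with $\theta=\mu$. Hence $\hat\nu$ is admissible and $d(\hat\nu)\le d^*(\mu)$.

By (a1), after deletion of at most $\eta g$ groups, $\hat\nu$ refines a partition of type $N$. Relabel the groups so that this partition becomes the grid partition. The relabelled $\hat\nu$ fits $\mu$ at resolution $r$, with bin centres as its values. Invariance gives $d_r(\mu)\le d(\hat\nu)$.

2) Take $\theta\in\Theta_{\hat\nu}$ from (a2), and a set $E$ of $K$ points that contains its values. Put $D(\omega)=\sum_i(e^{\mathrm i\omega\mu_i}-e^{\mathrm i\omega\theta_i})$. The bounds on $T(\mu)$ and $T(\theta)$ imply
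$$\int_{|\omega|\le\sqrt K}|D(\omega)|^2d\omega\le24ge^{600K}/\alpha .$$

The function
$$F(x)=\prod_{t\in E}\Big(1-k\Big(\frac{x-t}{\sqrt K}\Big)\Big)$$
takes values in $[0,1]$ and vanishes on $E$. The Fourier transform of $1-F$ is supported in $[-\sqrt K,\sqrt K]$. By (1), $\|1-F\|_{L^2}^2\le\|1-F\|_{L^1}\le5\pi K^{3/2}$. Fourier inversion, the Cauchy–Schwarz inequality and Plancherel's identity yield
$$\sum_iF(\mu_i)=\sum_i\big(F(\mu_i)-F(\theta_i)\big)\le C_2^K\sqrt g,$$
with $C_2=C_2(\alpha)$. So all but at most $\eta g$ of the means satisfy
$$F(\mu_i)\le(C_2/\eta)^Kg^{-1/2}.\tag{11}$$

Choose $C_3$ with $C_3^2>416e^2C_2/\eta$, and put $\Delta=C_3g^{-1/(4K)}/\sqrt K$. If $\Delta>1/\sqrt K$, then $\rho(g,K)\ge1/(C_3\sqrt{\log g})$, and the claim follows from part 1).

Now let $\Delta\le1/\sqrt K$. Suppose that $K+1$ of the means in (11) have mutual distances at least $\Delta$. By Lemma 5.5 and (1), one of them satisfies
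$$F(\mu_i)\ge\prod_{j=1}^K\frac{j^2\Delta^2}{416K}\ge\Big(\frac{K\Delta^2}{416e^2}\Big)^K=\Big(\frac{C_3^2}{416e^2}\Big)^Kg^{-1/2}.$$
This contradicts (11). A maximal $\Delta$-separated subset of these means therefore has at most $K$ points. It covers them within $\Delta\le C_3\rho(g,K)$. □

**Proof of Theorem 3.2.** By sufficiency and scaling, we may assume that one observes independent $\mathcal N(\mu_i,1)$ variables. Let $\varphi$ be the standard normal density.

1) Put $L=\min(K,\lceil\log g\rceil)$ and $a^2=(\alpha/9)Lg^{-1/(2L)}$. Fix an integer $b$ with $2\sqrt e\,b^{-1/4}\le\alpha/2$.

Let $G_1$ be uniform on $2bL$ equally spaced points from $-a$ to $a$. Let $G_0$ be its $L$-point Gauss quadrature. This is a probability measure on $[-a,a]$ with the same first $2L-1$ moments.

Since $G_0$ is centred, Jensen's inequality gives $G_0*\varphi\ge e^{-a^2/2}\varphi$. Expansion in Hermite polynomials then yields
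$$\chi^2(G_1*\varphi\,\|\,G_0*\varphi)\le e^{a^2/2}\sum_{j\ge2L}\frac{4a^{2j}}{j!}\le4e^{3a^2/2}\Big(\frac{ea^2}{2L}\Big)^{2L}\le\frac{4(\alpha/3)^{2L}}g\le\frac{\alpha^2}{2g}.$$

Let $\bar G_0$ and $\bar G_1$ be the averages of the translates of $G_0$ and $G_1$ by $3aj$, $1\le j\le\lfloor K/L\rfloor$. By convexity they obey the same bound. If the means are drawn independently from $\bar G_0$ or from $\bar G_1$, the two laws of the data are thus within $\alpha/2$ in total variation.

The measure $\bar G_0$ has at most $K$ atoms. An honest rule therefore has $l(\tilde\nu)\le K$ with probability at least $1-3\alpha/2$ under $\bar G_1$.

The measure $\bar G_1$ is uniform on $Q\ge bK$ points whose distances exceed $a/(bL)$. A fit with $K$ classes at resolution $a/(2bL)$ would force $K$ of these points to carry at least $3g/4$ of the means. As $K\le g/2$, this has probability at most
$$\binom QK2^g\Big(\frac KQ\Big)^{3g/4}\le\Big(2\sqrt e\,(K/Q)^{1/4}\Big)^g\le\frac\alpha2 .$$
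Hence some $\mu$ without such a fit has $\mathbb P_\mu\{l(\tilde\nu)\le K\}\ge1-2\alpha$.

Finally, $L\le3\min(K,\log g)$, and $g^{-1/(4L)}\ge e^{-1/4}$ when $L<K$. So $a/(2bL)\ge c_*\rho(g,K)$.

2) Let $p=\lfloor g/2\rfloor$. For $u\in\{0,1\}^p$, let $\mu^u_{2j}=u_j/30$ and let all other coordinates be zero. Let $\nu_u$ join $2j-1$ and $2j$ when $u_j=0$, and leave all other groups single. Then $\mu^u\in\Theta_{\nu_u}$.

Write $P_u$ for the law of the data and $\bar P$ for its average over all $u$. Draw $u^1,\dots,u^Z$ independently and uniformly, with $Z=\lceil e^{p/400}\rceil$. By convexity in each coordinate, $1+\chi^2(P_u\|\bar P)\le e^{p/900}$. Therefore
$$\mathbb E\,\chi^2\Big(Z^{-1}\sum_sP_{u^s}\,\Big\|\,\bar P\Big)\le e^{p/900}/Z\to0 .$$

For an independent uniform $u$, the number of $j$ with $u_j=1$ and $u^s_j=0$ is binomial with parameters $p$ and $1/4$. By Hoeffding's inequality, it is at least $p/5$ for all $s$, except with probability $Ze^{-p/200}\to0$. Fix $u^1,\dots,u^Z$ for which both the divergence and this exceptional probability tend to zero.

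Put $d=0$ on the partitions $\nu_{u^s}$ and $d=1$ elsewhere. An honest rule has $d(\tilde\nu)=0$ with probability at least $1-\alpha$ under each $P_{u^s}$. It therefore does so with probability at least $1-\alpha-o(1)$ under $\bar P$.

For nonexceptional $u$, each $\nu_{u^s}$ joins at least $p/5>\eta g$ pairs whose means differ by $1/30$. In every such pair, one mean is missed by at least $1/60$. Thus $d_{1/100}(\mu^u)=1$, and averaging over $u$ proves the claim. □
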